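# When Is Two-Stage Transfer Learning Admissible? A Decision List Criterion for Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many transfer learning methods fit the source data and then hold that fit fixed while analyzing the target. We ask when such a method can be uniformly improved, in Gaussian linear models with known variance, a full-rank target design and quadratic loss on the target coefficients. The classical argument that admissible estimators are formal Bayes breaks down here, because every posterior mean with a source-dependent prior is a limit of formal Bayes estimators. For estimators made of analytic pieces on finitely many polyhedra, we find a geometric criterion in its place. Such an estimator can be admissible only if it is a *decision list*, which applies linear tests to the source data in a fixed order and stops at the first success. Conversely, a decision list of formal Bayes or analytic plug-in rules cannot be improved on any bounded set of data, and it is admissible under tail conditions. For piecewise affine estimators, we classify completely those that cannot be improved on a bounded set. As an application, with two or more covariates and a full-rank pooled source design, centering any fixed proper prior at a Lasso fit of the sources gives an inadmissible posterior mean. We also show that in this setting the Trans-Lasso is not the joint posterior mode under any prior, as Wycoff, Arab and Singh conjectured.

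## 1 Introduction

Transfer learning uses source datasets to improve estimation on a related target dataset. One approach proceeds in two stages: it summarizes the sources, and then uses the summary to center a penalty or a prior for the target (Li et al., 2022; Abba et al., 2024). Another is *formal Bayes*, which places a single data-free prior on all source and target parameters.

Wycoff et al. (2025) argue for the second approach and introduce the Total Risk Prior (TRP) to implement it. For one normal mean and no source penalty, they prove that its posterior mode has uniformly smaller risk than the two-stage Trans-Lasso. They attribute the gain to the use of both datasets in the first stage. This raises a general question. Must a transfer estimator be formal Bayes in order to be admissible, and if not, which departures from formal Bayes are allowed?

### 1.1 Existing Results and their Limitations

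When the loss involves the entire mean of a normal vector, every admissible estimator is a posterior mean under a possibly improper prior (Sacks, 1963; Brown, 1971). It is therefore analytic, and any thresholding or selection step makes an estimator inadmissible.

In transfer learning the source parameters do not enter the loss, and less is known. Cohen (1965) classified the admissible *linear* estimators of a linear function of the mean. Berger (1976) studied the admissibility of estimators of coordinates that are already assumed to be generalized Bayes. Makani (1977) showed that the sign of one normal observation is admissible for the mean of an independent one. Thus the Sacks–Brown theorem has exceptions, but we know of no earlier result that determines which nonsmooth estimators are among them.

Related structures occur in other problems. They include convex acceptance regions for tests (Birnbaum, 1955; Stein, 1956; Matthes and Truax, 1967) and stepwise Bayes rules on finite sample spaces (Brown, 1981). One case of our sufficiency proof uses the half-space argument from the testing literature.

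### 1.2 Contributions

Section 2 shows that the limits of formal Bayes estimators are exactly the two-stage Bayes estimators. Taking limits therefore places no restriction on how the sources are used, and a quantitative argument is needed.

Section 3 contains the main result, Theorem 2. Suppose an estimator is assembled from formal Bayes or analytic plug-in rules on finitely many polyhedra. Whether it can be improved on a bounded set then depends only on the arrangement of the pieces: it cannot be improved precisely when they form a decision list in the source data. The necessity half holds for arbitrary analytic pieces. Theorem 3 gives a classification of piecewise affine estimators with no assumption on the pieces.

Section 4 applies these results to Lasso pretraining and to source screening.

### 1.3 Problem Setting and Notation

We observe independent datasets $y_k\sim N(X_k\beta_k,\sigma^2I)$, $k=0,\dots,K$, with unrestricted $\beta_k\in\mathbb R^P$. Dataset $0$ is the target. Throughout, $\sigma$ is known and scaled to one, and $X_0$ has full column rank. By sufficiency the data reduce to independent vectors
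$$u\sim N(\theta,I_P),\qquad z\sim N(\xi,I_q).$$
Here $\theta=(X_0^\top X_0)^{1/2}\beta_0$, and $z$ stacks orthonormal coordinates of the projection of each source response onto the column space of its design. Write $x=(u,z)$ and $\vartheta=(\theta,\xi)$. We use $\varphi$ for standard normal densities and $c,C$ for positive constants that may change between occurrences.

The loss is $\|\delta-\theta\|^2$. Estimators are identified when they agree almost everywhere, and those whose admissibility we discuss are assumed to have finite risk. Replacing $\delta$ by $\delta+a$ changes the risk by
$$D_\vartheta(a)=E_\vartheta\big[\|a\|^2+2\langle a,\delta-\theta\rangle\big].$$
Call $a\ne0$ an *improvement* if $D_\vartheta(a)\le0$ for all $\vartheta$. In that case $\delta+a/2$ has strictly smaller risk at every parameter. Thus $\delta$ is admissible exactly when it has no improvement. We call $\delta$ *locally admissible* if it has no improvement that vanishes outside a bounded set.

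Both notions are the same for all positive definite quadratic losses, including $\|\hat\beta_0-\beta_0\|^2$ (cf. Rao, 1976). Indeed, if $a$ is an improvement for the weight matrix $W$, a small multiple of $\tilde W^{-1}Wa$ is one for $\tilde W$.

A *formal Bayes estimator* is the posterior mean of $\theta$ under a nonzero, possibly improper measure $\pi$:
$$\delta_\pi=\nabla_u\log M_\pi,\qquad M_\pi(x)=\int e^{\langle x,\vartheta\rangle-\|\vartheta\|^2/2}\,\pi(d\vartheta),$$
where $M_\pi$ is required to be finite everywhere. Fubini's theorem gives
$$\int D_\vartheta(a)\,\pi(d\vartheta)=\int\big(\|a\|^2+2\langle a,\delta-\delta_\pi\rangle\big)M_\pi\varphi\,dx \tag{1}$$
whenever $\int E_\vartheta[\|\delta-\theta\|^2\mathbf 1\{a\neq0\}]\,\pi(d\vartheta)<\infty$.

## 2 Two-Stage Estimators as Limits of Formal Bayes

A *two-stage Bayes estimator* is the posterior mean of $\theta$ given $u$ under a possibly improper prior chosen as a measurable function of $z$. Equivalently,
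$$\delta(u,z)=\nabla_u\log\int e^{\langle u,\theta\rangle}\,\nu_z(d\theta)$$
for a Markov kernel $\nu_z$ having all exponential moments.

**Theorem 1.** *An estimator is an almost everywhere limit of formal Bayes estimators if and only if it is a two-stage Bayes estimator. The approximating priors can be taken proper. Every locally admissible estimator is of this form.*

*Proof.* See Appendix B. ∎

The approximating priors put the source parameters on an enormous scale. The source likelihood then pins down the rescaled source parameter, and the target data can no longer move it. When there are no sources, Theorem 1 and (1) show that an estimator is locally admissible exactly when it is formal Bayes. Local admissibility is thus the property that the Sacks–Brown theorem characterizes.

Wycoff et al. (2025, Section 3.1) conjectured that the Trans-Lasso is not exactly a posterior mode. In their version, it computes a Lasso fit $\tilde\beta$ to the pooled sources with penalty $\lambda_p$, and adds a Lasso fit to the target residuals with penalty $\lambda_t$. The conjecture holds for joint modes under our likelihood.

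**Proposition 1.** *Let $\sum_{k\ge1}X_k^\top X_k\succ0$, $\lambda_p\ge0$ and $\lambda_t>0$. There is no prior density on $(\beta_0,\dots,\beta_K)$, proper or improper, under which the Trans-Lasso is the target component of a joint posterior mode for all data.*

*Proof.* See Appendix B. ∎

## 3 Admissibility via Decision Lists

### 3.1 The Criterion

Call $\delta$ *polyhedral* if finitely many hyperplanes cut $\mathbb R^{P+q}$ into open chambers, on each of which $\delta$ agrees with a function that is real analytic on all of $\mathbb R^{P+q}$. These functions are its *pieces*.

Borrowing a term from Rivest (1987), we call $\delta$ a *decision list* if it has the form

> if $z\in H_1$ use $\delta_1$; otherwise, if $z\in H_2$ use $\delta_2$; …; otherwise use $\delta_m$,

with open half-spaces $H_1,\dots,H_{m-1}\subset\mathbb R^q$ and analytic rules $\delta_j(u,z)$. Setting $H_m=\mathbb R^q$, its *regions* are $R_j=H_j\setminus\bigcup_{i<j}\bar H_i$. We may assume they are nonempty.

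We use two kinds of rules besides general formal Bayes estimators.

- A formal Bayes estimator is *light-tailed* if its prior satisfies $\int(1+\|\theta\|^2)e^{\langle t,\xi\rangle}d\pi<\infty$ for all $t\in\mathbb R^q$. The Gaussian and Laplace TRPs qualify when the hyperparameters are fixed and the source prior is Gaussian.

- An *analytic plug-in* is the two-stage Bayes estimator with prior $w(z,\theta)\pi_0(d\theta)$, where $\pi_0$ is a probability measure with finite second moment and $w>0$ is measurable. We require that for each $R$ there are $\rho,C>0$ such that every $w(\cdot,\theta)$ extends holomorphically to $\{z+iy:\|z\|<R,\ \|y\|<\rho\}$, with $|w|\le C$ and $\operatorname{Re}w\ge1/C$ there.

For example, let $f$ be a Student $t$ density with more than two degrees of freedom, and let $g$ be any analytic function of the source data. The prior $f(\theta-g(z))$ gives an analytic plug-in, with $w=f(\theta-g(z))/f(\theta)$.

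**Theorem 2.**

*(a) Every locally admissible polyhedral estimator is a decision list of its pieces.*

*(b) A decision list is locally admissible if each of its rules is formal Bayes or an analytic plug-in.*

*(c) A decision list is admissible if each of its rules is either light-tailed formal Bayes, or an analytic plug-in whose region is bounded.*

*Proof.* See Appendix D for (a), and Appendix E for (b) and (c). ∎

In particular, a polyhedral estimator with light-tailed formal Bayes pieces is admissible if and only if it is a decision list. Suppose $q=2$ and three distinct such rules are used on three sectors of the plane. The estimator is admissible if the boundaries form a T. It is inadmissible if they form a Y, with all angles below $180^\circ$. The choice of the three priors is irrelevant.

### 3.2 The Obstruction

Part (a) rests on the following configuration, which also makes sense for curved boundaries. A *trap* for $\delta$ consists of a finite set $V\subset\mathbb R^q$ with convex hull $Q$, and continuous paths $z_v:[0,1]\to Q$ for $v\in V$, such that for some $D\ge\rho>0$ and $t_0>0$:

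**(T1)** $\|z_v(s)-v\|\le Ds$, and the ball $B(z_v(s),2\rho s)$ lies in $Q$.

**(T2)** For each $v$ there are distinct analytic functions $\delta_v^+,\delta_v^-$ on $\mathbb R^{P+q}$ with the following property. Every ball of radius $t\le t_0$ centered on the path $z_v$ contains balls $B^+,B^-$ of radius $t/3$ with $\delta=\delta_v^\pm$ on $\mathbb R^P\times B^\pm$.

In words, a boundary between two rules runs into the interior of a polytope from each of its vertices.

**Proposition 2.** *A locally bounded estimator with a trap is not locally admissible.*

*Proof.* See Appendix C. ∎

The idea is that a locally admissible estimator must be approximable by Bayes rules in a norm weighted by $M_\pi$. To imitate a boundary, $\log M_\pi$ must bend sharply across it. Convexity then makes $M_\pi$ much larger near some vertex, where another boundary must be imitated still more accurately. In a trap these demands cannot all be met.

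### 3.3 Piecewise Affine Estimators

For affine pieces, no Bayesian assumption is needed.

**Theorem 3.** *A polyhedral estimator with affine pieces is locally admissible if and only if it is a decision list of rules $A_ju+B_jz+c_j$ in which each $A_j$ is symmetric positive semidefinite and the column space of $B_j$ lies in that of $A_j$.*

*Proof.* See Appendix F. ∎

The column space condition gives a precise form to the intuition of Wycoff et al. that the target should have a say. In this class, any direction of the estimate that varies with the sources within a region must also vary with the target data.

### 3.4 Normal Means Analysis

Makani's example is glued from two Bayes rules. The next example shows that the Sacks–Brown theorem fails for a further reason. It also shows that the boundedness condition in Theorem 2(c) cannot be dropped.

**Proposition 3.** *Let $P=q=1$, and let $\delta$ be the posterior mean under a $t_3$ prior centered at $z$. Then $\delta$ agrees with no formal Bayes estimator on any nonempty open set. It is locally admissible but inadmissible. If the center is clipped to $[-R,R]$, the resulting estimator is admissible for every $R>0$.*

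*Proof.* See Appendix G. ∎

## 4 Applications

### 4.1 Pretraining with the Lasso

The Trans-Lasso is not analytic in the target data, so it is inadmissible by Theorem 1. One might try to repair it by using a Bayesian second stage. That does not suffice.

**Corollary 1.** *Let $P\ge2$ and $\sum_{k\ge1}X_k^\top X_k\succ0$, and let $\tilde\beta$ be the pooled source Lasso with a fixed penalty $\lambda_p>0$. Give $\beta_0-\tilde\beta$ any fixed proper prior. The resulting posterior mean of $\beta_0$ is not locally admissible, and hence is inadmissible.*

*Proof.* See Appendix G. ∎

This covers Gaussian, Laplace, horseshoe and spike-and-slab second stages, for correlated as well as orthogonal designs. The restriction $P\ge2$ is needed. When $P=1$ the Lasso is a decision list, so a $t_3$ second stage is locally admissible by Theorem 2(b).

### 4.2 Screening Sources

Suppose that source $k\in\{1,2\}$ passes a check when $T_k\le c_k$, where $T_k$ is a function of that source's block of $z$. Assume $T_k$ is convex and continuously differentiable, with nonzero gradient at some point where $T_k=c_k$. A chi-squared test against a reference value is an example. Let $\delta_{00},\delta_{01},\delta_{10},\delta_{11}$ be distinct light-tailed formal Bayes estimators, one for each setting of the inclusion indicators.

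**Corollary 2.** *Running both checks and using the estimator indexed by their outcomes is inadmissible. The following sequential rule is admissible: use $\delta_{00}$ if source 1 fails, otherwise $\delta_{10}$ if source 2 fails, and otherwise $\delta_{11}$.*

*Proof.* See Appendix G. ∎

## 5 Discussion

### 5.1 Summary

When only the target enters the loss, admissibility does not single out formal Bayes. Some estimators that ignore source uncertainty, and some that make hard selections, cannot be dominated. Among polyhedral estimators, however, every selection pattern other than a decision list can be dominated, whatever analytic rules follow it.

### 5.2 Limitations

We assume Gaussian errors, known variance and a full-rank target design. The improvement in Proposition 2 comes from a separation argument. We give no formula for it, and the gain may be small. Admissibility is also a weak requirement, so Theorem 2(c) should not be read as recommending the estimators it covers.

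### 5.3 Future Work

For curved boundaries we have a sufficient condition for admissibility and an obstruction, but no full classification. It would also be valuable to combine the decision list criterion with conditions at infinity, in the spirit of Brown (1971), so as to decide global admissibility when the priors are improper.

## A Outline of Appendices

Appendix B proves the results of Section 2 and an approximation lemma. Appendix C uses that lemma to show that traps yield improvements, and Appendix D deduces Theorem 2(a). Appendix E proves the sufficiency statements. Appendices F and G treat affine pieces and the examples.

## B Approximation by Formal Bayes Estimators

We begin with a local form of the necessary condition of Stein (1955).

**Lemma 1.** *If $\delta$ is locally admissible, then for every compact $S$ and every $\epsilon>0$ there is a finitely supported $\pi$ with $M_\pi\ge1$ and*
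$$\int_S\|\delta-\delta_\pi\|^2M_\pi\varphi\le\epsilon .$$

*Proof.* Each $D_\vartheta$ is convex and continuous on $L^2(S;\mathbb R^P)$. Consider the closed convex sets $\{D_0\le-\epsilon\}$ and $\{D_\vartheta\le\eta\}$, for all $\vartheta$ and all $\eta>0$. Their intersection is empty by local admissibility. The first is bounded, hence weakly compact. So for some $\eta>0$ and $\vartheta_1,\dots,\vartheta_n$, the inequalities $D_0+\epsilon<0$ and $D_{\vartheta_i}-\eta<0$ have no common solution.

If finitely many real convex functions are never all negative, some nontrivial nonnegative combination of them is everywhere nonnegative (Fan et al., 1957). Hence
$$\lambda_0(D_0+\epsilon)+\sum_{i\ge1}\lambda_i(D_{\vartheta_i}-\eta)\ge0 .$$
Evaluating at $a=0$ shows that $\lambda_0>0$, so we may take $\lambda_0=1$. Let $\pi$ be the sum of a unit mass at $0$ and masses $\lambda_i$ at $\vartheta_i$. Then $M_\pi\ge1$. Evaluating at $a=(\delta_\pi-\delta)\mathbf 1_S$ and applying (1) gives the claim. ∎

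### B.1 Proof of Theorem 1

Applying Lemma 1 to increasing balls and passing to a subsequence shows that a locally admissible estimator is an almost everywhere limit of formal Bayes estimators.

Suppose that $\delta_{\pi_n}\to\delta$ almost everywhere. We apply the Sacks–Brown argument for each $z$. Let $\nu_{n,z}$ be the posterior law of $\theta$ at the data $(0,z)$, and let $f_n$ be its log moment generating function. Then $\nabla f_n=\delta_{\pi_n}(\cdot,z)$, and convexity gives $f_n(u)\le\langle u,\nabla f_n(u)\rangle$.

For almost every $z$, the sequence $f_n(u)$ is therefore bounded above for a dense set of $u$, and by convexity it is bounded above on compact sets. Thus the $\nu_{n,z}$ are tight and have uniformly bounded exponential moments. The log moment generating function of any limit point has gradient $\delta(\cdot,z)$, which determines that limit point. So $\nu_{n,z}$ converges to a measurable kernel representing $\delta$.

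Conversely, let $\delta$ be two-stage Bayes. Projecting $\theta$ onto increasing balls gives estimators that converge pointwise to $\delta$. Since convergence in Gaussian measure is metrizable, it is enough to treat kernels supported in one ball.

Write $\hat\nu_y(u)=\int e^{\langle u,\theta\rangle}\nu_y(d\theta)$. Define a compactly supported prior by setting $\xi=Ly$ and giving $(\theta,y)$ the measure
$$e^{\|\vartheta\|^2/2-L\|y\|^2/2}\,\nu_y(d\theta)\,dy,\qquad\|y\|\le L .$$
Its posterior mean is
$$\frac{\int_{\|y\|\le L}e^{-L\|y-z\|^2/2}\,\nabla\hat\nu_y(u)\,dy}{\int_{\|y\|\le L}e^{-L\|y-z\|^2/2}\,\hat\nu_y(u)\,dy}.$$
For each $u$, the functions $\hat\nu_y(u)$ and $\nabla\hat\nu_y(u)$ are bounded in $y$. As $L\to\infty$, the ratio converges to $\delta(u,z)$ at their Lebesgue points. ∎

A similar rescaling produces triangular transport maps as limits of gradient maps (Carlier et al., 2010).

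### B.2 Proof of Proposition 1

Suppose such a density $f$ exists. The function
$$\Phi(x)=\max_{\beta_0,\dots,\beta_K}\big\{\langle x,\vartheta\rangle-\|\vartheta\|^2/2+\log f\big\}$$
is finite and convex. The $\theta$ component of any mode is a subgradient of $\Phi(\cdot,z)$.

Let $g(z)=(X_0^\top X_0)^{1/2}\tilde\beta$, and choose a ball on which $g$ is affine with nonzero slope matrix $G$. Since $\lambda_t>0$, the second-stage correction vanishes whenever $u$ is close to $g(z)$. On a product of small balls we therefore have $\Phi(u,z)=\langle u,g(z)\rangle+\psi(z)$, with $\psi$ convex.

Fix small vectors $h,b$ with $\langle h,Gb\rangle>0$. Because $\psi$ has one-sided directional derivatives, as $t\downarrow0$,
$$0\le\Phi(u+h,z)+\Phi(u-h,z+2tb)-2\Phi(u,z+tb)=-2t\langle h,Gb\rangle+o(t).$$
This is a contradiction. ∎

## C Proof of Proposition 2

Suppose that $\delta$ is locally admissible and has a trap.

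**Step 1: reduction to two Laplace transforms.** For each $v\in V$, the function
$$(u,e,z)\mapsto\int_0^1\big\langle e,(\delta_v^+-\delta_v^-)(u+\tau e,z)\big\rangle\,d\tau$$
is analytic. It is not identically zero, as its derivative at $e=0$ shows. We can therefore fix $e$ with $\|e\|\le1$ such that, for almost every $u$, none of these functions vanishes identically in $z$.

For such a $u$, define
$$\Delta(z)=\int_0^1\langle e,\delta(u+\tau e,z)\rangle\,d\tau,\qquad b=\frac{e^\Delta}{1+e^\Delta}.$$
Then $b$ satisfies (T2), with distinct analytic functions $b_v^\pm$ on $\mathbb R^q$.

For a finitely supported $\pi$ with $M_\pi\ge1$, put
$$M_0(z)=M_\pi(u,z),\quad M_1(z)=M_\pi(u+e,z),\quad M=M_0+M_1,\quad h=M_1/M .$$
The function
$$G(\tau)=\sqrt{M_\pi(u+\tau e,z)}\,\exp\Big(-\tfrac12\int_0^\tau\langle e,\delta(u+\tau'e,z)\rangle\,d\tau'\Big)$$
satisfies $G'=\frac12G\langle e,\delta_\pi-\delta\rangle$ almost everywhere. Since $\delta$ is bounded on $S=\bar B(0,2)\times Q$, for $\|u\|\le1$ and $z\in Q$ we obtain
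$$(h-b)^2M\le\big(\sqrt{M_1}-e^{\Delta/2}\sqrt{M_0}\big)^2\le C\int_0^1\big(\|\delta-\delta_\pi\|^2M_\pi\big)(u+\tau e,z)\,d\tau .$$
The first inequality follows by factoring $M_1-e^\Delta M_0$ as a difference of squares and applying Cauchy–Schwarz. The second holds because the middle term equals $e^\Delta(G(1)-G(0))^2$.

Integrate over $z\in Q$ and $\|u\|\le1$, apply Lemma 1, and pass to a subsequence. We can then fix one $u$ as above, and a sequence of priors, for which
$$\int_Q(h-b)^2M\,dz\to0. \tag{2}$$
We will bound this integral away from zero. No constant below depends on $\pi$.

**Step 2: choosing a point and a scale.** A nonzero analytic function has a nonzero derivative of some order at every point. By compactness there is an integer $k\ge0$ such that, at every point of every path $z_v$, some derivative of $b_v^+-b_v^-$ of order at most $k$ has modulus at least $c$. Set
$$A=(k+1)(2k+q),\qquad\gamma=\rho/D .$$

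Let $Q_s=\operatorname{conv}\{z_v(s):v\in V\}$. For any unit vector $n$, condition (T1) gives
$$\langle n,z_v(s)\rangle+\rho s\le\max_{Q}\langle n,\cdot\rangle-\rho s\le\max_{Q_{\gamma s}}\langle n,\cdot\rangle .$$
Hence $B(z_v(s),\rho s)\subset Q_{\gamma s}$.

We now use a weighted maximum, as in the rescaling argument of Zalcman (1975). Choose $(v,s)\in V\times(0,1]$ to maximize $s^AM(z_v(s))$. The maximum is attained because $M$ is continuous on $Q$, and it is at least one because $M\ge1$. Write $z^*=z_v(s)$ and $M^*=M(z^*)$.

The convex function $M$ attains its maximum over $Q_{\gamma s}$ at one of the points $z_{v'}(\gamma s)$. Therefore
$$M^*\ge s^{-A},\qquad M\le\gamma^{-A}M^*\ \text{ on }B(z^*,\rho s). \tag{3}$$

Each $M_i$ is the Laplace transform of a positive measure, so $|M_i(z+iy)|\le M_i(z)$. By (3) and Cauchy's estimates, $|M-M^*|\le M^*/2$ on a complex ball of radius $c_1s$ about $z^*$, where $c_1\le\rho$. On this ball $h$ is holomorphic and bounded by $2\gamma^{-A}$. On the ball of half that radius, its derivatives of order $k+1$ are thus bounded by $Cs^{-(k+1)}$.

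**Step 3: a smooth function cannot match both rules.** Let $t\le\min(1,t_0,c_1s/2)$, and let $\|\cdot\|_t$ denote the root mean square over $B(z^*,t)$. Let $T_+,T_-,T_h$ be the Taylor polynomials of degree $k$ at $z^*$ of $b_v^+,b_v^-,h$. The choice of $k$ gives $\|T_+-T_-\|_t\ge ct^k$.

For polynomials of degree at most $k$, the norm $\|\cdot\|_t$ is at most a constant times the root mean square over any sub-ball of radius $t/3$. Apply this to $T_\pm-T_h$ on the balls $B^\pm$ of (T2), where $b=b_v^\pm$. Taylor's theorem yields
$$ct^k\le\|T_+-T_h\|_t+\|T_--T_h\|_t\le C\big(\|b-h\|_t+s^{-(k+1)}t^{k+1}\big).$$
Take $t=c_2s^{k+1}$ with $c_2$ sufficiently small. Then $\|b-h\|_t\ge ct^k$. Since $M\ge s^{-A}/2$ on $B(z^*,t)\subset Q$,
$$\int_Q(h-b)^2M\,dz\ge c\,t^{2k+q}s^{-A}=c\,c_2^{2k+q}.$$
This contradicts (2). ∎

## D Proof of Theorem 2(a)

A *wall* is a relatively open face of codimension one in the hyperplane arrangement. Call a wall a *seam* if the pieces on its two sides are different functions. A convex open set that meets no seam carries a single piece, because a generic segment inside it passes between chambers only through walls.

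**Seams involve only the source data.** Consider a wall whose normal has a nonzero $u$ component. For all $z$ in some open set, the slice at $z$ meets both adjacent chambers. By Theorem 1, $\delta(\cdot,z)$ has an analytic version for almost every $z$. The two pieces therefore agree on a set of positive measure, and so are identical. We may discard all such hyperplanes and regard the arrangement as lying in $\mathbb R^q$.

**Every nonempty family $\mathcal G$ of seams has a member that misses the interior of $\operatorname{conv}\bigcup\mathcal G$.** Suppose not, and choose a point $c_F\in F$ in that interior for each $F\in\mathcal G$. There is a finite set $V\subset\bigcup\mathcal G$ whose convex hull $Q$ contains every $c_F$ in its interior. For $v\in V\cap F$, put
$$z_v(s)=(1-s)v+sc_F .$$
Convexity of $Q$ gives (T1). Each path is a compact subset of a seam, so it stays a positive distance from the other hyperplanes. Small balls centered on it are split into two half-balls that carry distinct pieces, which gives (T2). This is a trap, contrary to Proposition 2.

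**Constructing the list.** Let $C_0=\mathbb R^q$, and let $\mathcal G_0$ consist of all seams. While $\mathcal G_i$ is nonempty, define
$$K_i=\overline{\operatorname{conv}}\bigcup\mathcal G_i,\qquad C_{i+1}=\operatorname{int}K_i,\qquad\mathcal G_{i+1}=\{F\in\mathcal G_i:F\cap C_{i+1}\neq\emptyset\}.$$
The families decrease strictly by the previous paragraph, so the process stops. By induction, $C_{i+1}\subset C_i$, and every seam that meets $C_i$ belongs to $\mathcal G_i$. Thus $C_i\setminus K_i$ meets no seam.

The closed convex hull of finitely many polyhedra is a polyhedron (Rockafellar, 1970, Theorem 19.6). At stage $i$, write $K_i$ as a finite intersection of closed half-spaces, and append their complements to the list. Each resulting region is a convex open subset of $C_i\setminus K_i$, so it carries a single piece. What remains is $C_{i+1}$. When the process stops, the remaining set meets no seam and serves as the last region. ∎

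## E Proof of Theorem 2(b) and (c)

We first record a growth bound. Under a probability prior, Jensen's inequality gives
$$E\big[\|\vartheta-x\|^2/2\mid x\big]\le-\log\int e^{-\|\vartheta-x\|^2/2}\,d\pi\le C(1+\|x\|^2).$$
So proper posterior means grow at most linearly. The same holds for an analytic plug-in when $z$ is bounded, since $w$ is then bounded above and below. In part (c), therefore, $\|\delta(x)\|\le C(1+\|x\|)$.

Suppose that $D_\vartheta(a)\le0$ for all $\vartheta$, where in part (b) $a$ has bounded support. Bounded support in (b), and linear growth with the moment assumptions in (c), justify each use of Fubini's theorem below.

We show by induction that $a=0$ on each region. Assume it vanishes on $R_1,\dots,R_{j-1}$. Write $H_j=\{\ell>0\}$, where $\ell(z)=\langle e,z\rangle-b$ and $\|e\|=1$. Up to a null set, $\delta=\delta_j$ wherever $a\ne0$ and $\ell>0$.

### E.1 The Rule $\delta_j=\delta_\pi$ is Formal Bayes

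For $t>0$, multiply $\pi$ by $e^{t\langle e,\xi\rangle+t^2/2-tb}$ and translate $\xi$ by $te$. This multiplies $M_\pi$ by $e^{t\ell(z)}$ and leaves $\delta_\pi$ unchanged. By (1) and the inequality $\|a\|^2+2\langle a,d\rangle\ge-\|d\|^2$,
$$\int_{\ell>0}\|a\|^2e^{t\ell}M_\pi\varphi\le\int_{\ell\le0,\ a\ne0}\|\delta-\delta_\pi\|^2M_\pi\varphi<\infty .$$
Letting $t\to\infty$ shows that $a=0$ on $H_j$. For the last region, (1) applied to $\pi$ itself gives the conclusion.

### E.2 The Rule $\delta_j$ is an Analytic Plug-in

Suppose that $\Omega=\{a\neq0,\ z\in R_j\}$ has positive measure. In both (b) and (c) there is an $R$ with $\|z\|\le R-1$ on $\Omega$. If $j=m$, replace $H_m$ by a half-space containing the ball of radius $R$.

There is a constant $C_1$ such that
$$\|z\|\le C_1(1-\ell(z))\quad\text{wherever }a\neq0\text{ and }\ell(z)\le0. \tag{4}$$
In (b) this is immediate. In (c), fix $z^\circ\in R_j$ and join it to $z$. The segment lies in the convex set left by the earlier tests, so its initial fraction $\ell(z^\circ)/(\ell(z^\circ)-\ell(z))$ lies in the bounded set $R_j$. This gives (4).

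**A nonnegative approximate deconvolution.** Take $\rho\le1$ and $C$ from the definition of an analytic plug-in, for the radius $R$. Let $X,Y$ be independent $N(0,I_q/L)$ vectors, with density $n_L$. For $\|y\|<R$, define
$$v_L(y,\theta)=E\big[w(y+iY,\theta)\,\mathbf 1\{\|Y\|<\rho\}\big].$$
This is real by conjugation symmetry, and $0\le v_L\le C$.

The law of $X+iY$ and the event $\mathcal E=\{\|X+iY\|<\rho\}$ are invariant under multiplication by unit complex numbers. For $\|z\|\le R-1$, the mean value property therefore gives
$$E[w(z+X+iY,\theta)\mathbf 1_{\mathcal E}]=w(z,\theta)\Pr(\mathcal E).$$
Since $\Pr(\mathcal E^c)\le Ce^{-cL}$, it follows that
$$\int_{\|y\|<R}n_L(y-z)\,v_L(y,\theta)\,dy=w(z,\theta)+\epsilon_L(z,\theta),\qquad|\epsilon_L|\le Ce^{-cL}, \tag{5}$$
uniformly in $\theta$ and in $\|z\|\le R-1$.

**The prior.** Let $F(z)=\Lambda\ell(z)+\|z\|^2/2$, and let $F^*$ be its essential supremum over $\Omega$. Fix $\Lambda\ge RC_1$ so large that $F^*\ge RC_1+1$. Define a finite joint prior by setting $\xi=L(y+\Lambda e)$ and giving $(\theta,y)$ the measure
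$$e^{\|\xi\|^2/2-L\Lambda b}\,n_L(y)\,v_L(y,\theta)\,\pi_0(d\theta)\,dy,\qquad\|y\|<R .$$
Let $dN=\pi_0(d\theta)\varphi(u-\theta)\varphi(z)\,du\,dz$. The resulting joint measure of $(\theta,u,z)$ has $N$-density
$$W_L=e^{L\Lambda\ell(z)}\int_{\|y\|<R}e^{L\langle y,z\rangle}n_L(y)\,v_L(y,\theta)\,dy .$$
On $\Omega$, equation (5) gives $W_L=e^{LF}(w+\epsilon_L)$. On the rest of $\{a\ne0\}$, inequality (4) gives $W_L\le Ce^{LRC_1}\le Ce^{L(F^*-1)}$.

Integrating $D_\vartheta(a)\le0$ against this prior, we find
$$\int\big(\|a\|^2+2\langle a,\delta-\theta\rangle\big)W_L\,dN\le0 .$$
On $\Omega$, the term $\langle a,\delta-\theta\rangle w$ integrates to zero over $\theta$, because $\delta$ is the plug-in posterior mean there. Bound the term containing $\epsilon_L$ by using $2|\langle a,\delta-\theta\rangle|\le\|a\|^2+\|\delta-\theta\|^2$. Off $\Omega$, bound the bracket below by $-\|\delta-\theta\|^2$. For large $L$ this leaves
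$$\int_\Omega\|a\|^2e^{LF}dN\le C\big(e^{L(F^*-c)}+e^{L(F^*-1)}\big)\int_{a\ne0}\|\delta-\theta\|^2\,dN .$$
The last integral is finite. By the definition of $F^*$, the left side is at least $c_\eta e^{L(F^*-\eta)}$ for every $\eta>0$, with $c_\eta>0$. Letting $L\to\infty$ gives a contradiction. ∎

## F Proof of Theorem 3

**Sufficiency.** Under the stated conditions, the matrix
$$\begin{pmatrix}A&B\\B^\top&B^\top A^+B\end{pmatrix}$$
is positive semidefinite, where $A^+$ is the pseudoinverse. Let $\mu$ be the normal law with this covariance and mean $(c,0)$. The prior $e^{\|\vartheta\|^2/2}\mu(d\vartheta)$ has posterior mean $Au+Bz+c$. Theorem 2(b) now applies.

**Necessity.** Theorem 2(a) supplies the decision list. By Theorem 1, each $A_j$ is the Hessian of a convex function, so it is symmetric positive semidefinite.

If the column space condition fails, there is a unit vector $n$ with $A_jn=0$ and $B_j^\top n\ne0$. After rotating $u$, and rotating and translating $z$, the first coordinate of $\delta$ equals a nonconstant affine function $g(z_1)$ for all $z\in[-\rho,\rho]^q$. Let $\chi=(\rho^2-z_1^2)_+^2$. Add to this coordinate
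$$\epsilon\,\chi\,\operatorname{sgn}(u_1-g)\,\mathbf 1\{|u_1-g|\le1\},$$
multiplied by the indicator that all other coordinates of $x$ lie in $[-\rho,\rho]$. That indicator contributes only a positive factor to the risk difference, so we omit it.

Put $d=\theta_1-g(z_1)$ and $p(d)=\Pr(|N(d,1)|\le1)$. Given $z_1$ and $|u_1-g|=r$, the sign has mean $\tanh(dr)$. Given $r\le1$, the density of $r$ is proportional to $e^{-r^2/2}\cosh(dr)$, so $r\ge1/2$ with probability bounded below. The risk difference given $z_1$ is therefore at most
$$p(d)\big[\epsilon^2\chi^2-c\,\epsilon\,\chi\min(d^2,1)\big].$$

If $|d|\ge1$ throughout $[-\rho,\rho]$, this is nonpositive for small $\epsilon$. Otherwise $|d|\le C$ throughout. In that case $p(d)\varphi(z_1)$ is bounded above and below, and $\min(d^2,1)\ge cd^2$. It then suffices to show that
$$\min_t\int(z_1-t)^2\chi\,e^{\xi_1z_1}dz_1\ge c\int\chi^2e^{\xi_1z_1}dz_1\qquad\text{for all }\xi_1 .$$
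Both sides are positive and continuous in $\xi_1$. As $|\xi_1|\to\infty$, the measure $\chi e^{\xi_1z_1}dz_1$ has mass of order $e^{\rho|\xi_1|}|\xi_1|^{-3}$, and its normalized variance is asymptotic to $3\xi_1^{-2}$. Both sides are thus of order $e^{\rho|\xi_1|}|\xi_1|^{-5}$, which proves the inequality. A sufficiently small $\epsilon$ gives an improvement with bounded support. ∎

## G Proofs for the Examples

### G.1 Proof of Proposition 3

Local admissibility follows from Theorem 2(b). The clipped estimator is a decision list with three regions. On the two unbounded ones it uses a fixed $t_3$ prior, which becomes a light-tailed joint prior on setting $\xi=0$. Theorem 2(c) shows that it is admissible.

If $\delta$ agreed with some $\delta_\pi$ on an open set, the two would agree everywhere by analyticity. By uniqueness of Laplace transforms, the $\theta$-marginal of $e^{z\xi-\xi^2/2}\pi$ would then have density
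$$\kappa(z)\,\big(3+(\theta-z)^2\big)^{-2}$$
for a positive continuous function $\kappa$. Disintegrating over $\theta$ shows that, for almost every $\theta$, this expression is a Laplace transform in $z$ and hence entire. So $\kappa$ is entire and vanishes at $\theta+i\sqrt3$ for almost every $\theta$, which is impossible.

For inadmissibility, let $f$ be the $t_3$ density and put $d=u-z$. Then
$$\delta=\frac{u+z}2+\frac12\big[d+2(\log(f*\varphi))'(d)\big].$$
Here $u+z$ is independent of $d\sim N(\theta-\xi,2)$. If $\delta$ were admissible, the bracketed term would be an admissible estimator of $\theta-\xi$ based on $d$. It would then be formal Bayes, by Theorem 1 with no sources. This forces $f*\varphi=\pi'*\varphi*\varphi$ for some measure $\pi'$, necessarily a probability measure. The characteristic function of $f$ would be bounded by $e^{-s^2/2}$, whereas it equals $(1+\sqrt3|s|)e^{-\sqrt3|s|}$. ∎

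### G.2 Proof of Corollary 1

At every point $z^*$, a decision list uses a single rule on some open half-ball centered at $z^*$. To see this, take the first $j$ with $z^*\in\bar H_j$. We exhibit a point at which this property fails.

Let $g(z)=(X_0^\top X_0)^{1/2}\tilde\beta$, and let $m$ be the convolution of $\varphi$ with the prior for $\theta-g(z)$. The estimator is
$$\delta=u+\nabla\log m(u-g(z)).$$
The Lasso is affine on finitely many polyhedra, so $\delta$ is polyhedral and has at most linear growth.

Distinct affine pieces of $g$ give distinct pieces of $\delta$. Otherwise $\nabla\log m$ would have a nonzero period $h$, so that $m(\cdot+h)$ would be a multiple of $m$. Integrating shows the multiple is one, but a probability density cannot be periodic.

Write $G=\sum_{k\ge1}X_k^\top X_k$ and $s=\sum_{k\ge1}X_k^\top y_k$. The vector $s$ is a surjective linear function of $z$. Choose $z^*$ with $s=\lambda_p\mathbf 1$. Near this point the Lasso optimality conditions read
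$$s-\lambda_p\mathbf 1=G\tilde\beta-\omega,\qquad\tilde\beta\ge0,\quad\omega\ge0,\quad\langle\tilde\beta,\omega\rangle=0 .$$
The support can equal $J$ only when $s-\lambda_p\mathbf 1$ lies in the cone generated by $Ge_i$ for $i\in J$ and $-e_i$ for $i\notin J$. These vectors are linearly independent, so the cone contains no line. As $P\ge2$, it contains no half-space. Every small half-ball centered at $z^*$ therefore carries at least two supports on sets of positive measure, and hence two pieces. Theorem 2(a) completes the proof. ∎

### G.3 Proof of Corollary 2

For the sequential rule, the sets $C_1=\{T_1\le c_1\}$ and $C_2=C_1\cap\{T_2\le c_2\}$ are closed and convex. The complement of each is a countable union of open half-spaces. Applying Appendix E.1 to these half-spaces shows that any improvement vanishes off $C_1$, and then off $C_2$. Identity (1) for $\delta_{11}$ shows that it vanishes everywhere.

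For the rule that runs both checks, choose $z^*$ at which $T_k=c_k$ and $\nabla T_k\ne0$ for $k=1,2$. The two gradients lie in different blocks and so are linearly independent. The inverse function theorem gives a local $C^1$ diffeomorphism $\Psi$ with $\Psi(0)=z^*$, $\Psi'(0)=I$ and
$$T_k(\Psi(y))-c_k=\langle\nabla T_k(z^*),y\rangle .$$
In the coordinate $y$ there are four seams, and their convex hull is $\mathbb R^q$. Appendix D provides a trap for this pattern, with straight paths $z_v$ from $v$ to interior points $c_F$.

As $\epsilon\to0$, the maps $\Psi_\epsilon(y)=(\Psi(\epsilon y)-z^*)/\epsilon$ converge to the identity in $C^1$ on compact sets. We can thus write
$$\Psi_\epsilon(z_v(s))=(1-s)\Psi_\epsilon(v)+s\,c_{v,\epsilon}(s),$$
where $c_{v,\epsilon}(s)\to c_F$ uniformly in $s$. For small $\epsilon$, condition (T1) holds for the image paths and the hull of $\Psi_\epsilon(V)$. Condition (T2) also persists, because a half-ball of radius $t$ contains a ball of radius $t/2$ and only $t/3$ is required. Scaling by $\epsilon$ and translating by $z^*$ gives a trap for the estimator, and Proposition 2 applies. ∎
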